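\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{problem}[theorem]{Problem}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\newcommand{\eps}{\varepsilon}
\newcommand{\supCN}{\mbox{$\sup {\rm CN}$}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Stop}{\mathsf{stop}}
\newcommand{\End}{\mathsf{end}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\full}{\mathsf{full}}
\newcommand{\blind}{\mathsf{blind}}
\newcommand{\refute}{\mathsf{refute}}
\newcommand{\prove}{\mathsf{prove}}

\begin{document}

\begin{frontmatter}

\title{A Tight Quadruply Exponential Bound for the A Posteriori Supervisor\\
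in Coordination Control with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  In this paper, we determine the worst-case cost of the a posteriori supervisor, the last step of the relaxed coordination control synthesis of Komenda, Masopust, and van Schuppen. For two partially observed subsystems and specifications that need not be prefix-closed, its worst-case size is quadruply exponential, and deciding whether it is nonempty is 4EXPTIME-complete. The lower bounds hold for one fixed plant and for instances on which the synthesis meets no conflicts. They cannot be avoided by a different formula: on the instances used for the size bound the synthesis succeeds, yet every nonempty conditionally controllable and conditionally normal sublanguage of the specification needs quadruply exponentially many states. For prefix-closed specifications, exactly one of the four exponentials can be saved.
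\end{abstract}
\end{frontmatter}

\section{Introduction}
  In this paper, we study the complexity of coordination control of modular discrete-event systems. In the supervisory control theory of Ramadge and Wonham~\cite{RW87}, a supervisor keeps a plant safe and nonblocking by disabling controllable events. If the plant is a product of subsystems, one would like to synthesize local supervisors without building the product. Coordination control~\cite{KMS12,KMS11,JDEDS} does so by letting the subsystems communicate a set of coordinator events.

  Komenda, Masopust, and van Schuppen~\cite{relaxed} relaxed this framework by moving the supervisor on the coordinator alphabet from the beginning of the synthesis to its end. They compute two local supervisors, project them to the coordinator alphabet, and synthesize one more supervisor for the intersection of the projections. We call it the {\em a posteriori supervisor}. Provided it does not conflict with the local supervisors, the product of the three is a conditionally controllable and conditionally normal sublanguage of the specification. They note that the earlier, a priori, supervisor appears to be cheaper to compute, and discuss when the postponement pays off~\cite[Section~4.2]{relaxed}, but they give no bounds on its size.

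  With partial observation, a direct implementation nests four subset constructions. Such an estimate is often far too large, because consecutive subset constructions can be merged. One might expect this here, since the specification is decomposable and the monolithic supervisor is at most singly exponential. We show that, if the specification need not be prefix-closed, all four exponentials are necessary. There is a fixed plant, and there are specifications with $O(n)$ states, for which the synthesis succeeds and the a posteriori supervisor needs more than
  \[
    2^{2^{2^{2^{n}}}}
  \]
  states. The same bound holds for {\em every\/} nonempty conditionally controllable and conditionally normal sublanguage of these specifications (Theorem~\ref{thm:size}). A more compact representation does not remove the cost, because deciding whether the result is nonempty is 4EXPTIME-complete (Theorem~\ref{thm:time}). Thus any method that finds such a nonempty sublanguage whenever the method of~\cite{relaxed} does needs quadruply exponential time. For prefix-closed specifications, on the other hand, two of the subset constructions can be merged, and the worst-case size is triply exponential (Theorem~\ref{thm:closed}).

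  The individual steps are known to be expensive. A projection can be exponentially larger than the generator~\cite{Wong98,JM12}, and so can a supervisor with partial observation~\cite{Tsitsiklis}. Basic verification problems for an unbounded number of subsystems are PSPACE-complete~\cite{RL05}. The consistency conditions under which normal supervisors transfer between a plant and its abstraction, used for modular systems in~\cite{KM23}, have recently been proved undecidable~\cite{Miao}. In~\cite{distributed}, it is pointed out that insisting on conditional controllability discards legitimate solutions. We are not aware of an earlier lower bound for the a posteriori supervisor.

  Our proof has a classical half and a new half. The classical half is Stockmeyer's method of measuring long distances by nested counters~\cite{Stockmeyer}. Its use for quantifiers over automata is known from automatic structures~\cite{Kuske,HP23}, and towers of exponentials caused by hidden information go back to Peterson and Reif~\cite{PR79}. We prove the version that we need. The new half is a plant on which the synthesis of~\cite{relaxed} evaluates four alternating quantifiers, while all decomposability and nonconflictingness assumptions of the framework are satisfied.

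  Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:synthesis} recalls the synthesis and states the main results. Section~\ref{sec:quantified} contains the counting argument. Section~\ref{sec:lower} constructs the plant, proves the lower bounds, treats prefix-closed specifications, and gives an example. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and definitions}\label{sec:prelim}
  We follow the notation of~\cite{relaxed}; see~\cite{CL08} for background. The prefix closure of a language $J$ is $\overline{J}$. A {\em generator\/} $G$ is a deterministic finite automaton with a partial transition function, generated language $L(G)$, and marked language $L_m(G)$.

  \paragraph{Controllability and normality}
  The events are divided into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_u$. The set of observable events is $\Sigma_o$. On every alphabet, $Q$ denotes the projection that erases the unobservable events, and $Q(s)$ is the {\em observation\/} of $s$. Let $L$ be prefix-closed. A language $J\subseteq L$ is {\em controllable\/} with respect to $L$ if $\overline{J}\Sigma_u\cap L\subseteq\overline{J}$. It is {\em normal\/} if $Q^{-1}Q(\overline{J})\cap L=\overline{J}$, that is, if the membership of a word of $L$ in $\overline{J}$ depends only on its observation. The supremal controllable and normal sublanguage of $J$ is denoted by $\supCN(J,L)$. If $\Sigma_c\subseteq\Sigma_o$, then every controllable and observable language is normal~\cite{CL08}.

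  \paragraph{Coordinators and products}
  Let $G_1$ and $G_2$ be generators over $\Sigma_1$ and $\Sigma_2$, and let $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k\subseteq\Sigma_1\cup\Sigma_2$. The projections to $\Sigma_k$ and to $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$ are $P_k$ and $P_{i+k}$. The {\em coordinator\/} is $G_k=P_k(G_1)\parallel P_k(G_2)$. It does not change the languages of $G_1\parallel G_2$. For $J_i\subseteq\Sigma_{i+k}^*$ and $\{i,j\}=\{1,2\}$,
  \begin{equation}\label{eq:proj}
    P_{i+k}(J_1\parallel J_2)=J_i\parallel P_k(J_j)
    \qquad\text{and}\qquad
    P_k(J_1\parallel J_2)=P_k(J_1)\cap P_k(J_2).
  \end{equation}
  Languages are {\em nonconflicting\/} if the closure of their product is the product of their closures. For $J_1$ and $J_2$, this means that any $s_1\in\overline{J_1}$ and $s_2\in\overline{J_2}$ with $P_k(s_1)=P_k(s_2)$ extend to words of $J_1$ and $J_2$ that again have the same projection.

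  \paragraph{Conditional properties}
  A language $K\subseteq L_m(G_1\parallel G_2)$ is {\em conditionally decomposable\/} if $K=P_{1+k}(K)\parallel P_{2+k}(K)$. Every product $J_1\parallel J_2$ as above satisfies this equation. The language $K$ is {\em conditionally controllable}, {\em conditionally observable}, or {\em conditionally normal\/} if $P_{i+k}(K)$ has the respective property with respect to $L(G_i\parallel G_k)$, for $i=1,2$. It is {\em conditionally closed\/} if $P_{i+k}(K)=\overline{P_{i+k}(K)}\cap L_m(G_i\parallel G_k)$, for $i=1,2$. These are the relaxed notions of~\cite{relaxed}.

  \paragraph{Observers and OCC}
  For a prefix-closed language $L$, the projection $P_k$ is an {\em $L$-observer\/} if, whenever $s\in L$ and $P_k(s)$ is a prefix of $t\in P_k(L)$, the word $s$ extends to a word of $L$ with projection $t$. It is {\em output control consistent\/} (OCC) for $L$ if, in the words of $L$, every block of events outside $\Sigma_k$ that directly precedes an uncontrollable event of $\Sigma_k$ consists of uncontrollable events.

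  \paragraph{Complexity}
  Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class 4EXPTIME consists of the problems decidable in time $\exp_4(n^{O(1)})$. By~\cite{CKS}, these are the problems decidable by alternating Turing machines in space $\exp_3(n^{O(1)})$. Hardness refers to polynomial-time many-one reductions.

\section{Coordination control synthesis and its cost}\label{sec:synthesis}
  An {\em instance\/} consists of $G_1$, $G_2$, $\Sigma_k$, and a generator marking a specification $K\subseteq L_m(G_1\parallel G_2)$ such that $K$ and $\overline{K}$ are conditionally decomposable. Its {\em size\/} is the total number of states and events of the three generators.

  \begin{problem}[Relaxed coordination control problem~\cite{relaxed}]\label{problem}
    Given an instance, find nonblocking supervisors $S_1$ and $S_2$ such that the languages $L_m(S_i/[G_i\parallel G_k])$ are contained in $P_{i+k}(K)$, for $i=1,2$, and their product is $K$.
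  \end{problem}

  For nonempty $K$, a solution exists if and only if $K$ is conditionally controllable, conditionally observable, and conditionally closed~\cite[Theorem~7]{relaxed}. Otherwise one looks for a sublanguage. The synthesis of~\cite{relaxed} computes
  \begin{equation}\label{eq:synthesis}
    \begin{aligned}
      N_i &= \supCN\bigl(P_{i+k}(K),\,L(G_i\parallel G_k)\bigr), \qquad i=1,2,\\
      N_k &= \supCN\bigl(P_k(N_1)\cap P_k(N_2),\,L(G_k)\bigr),\\
      M   &= N_1\parallel N_2\parallel N_k.
    \end{aligned}
  \end{equation}
  The languages $N_1$ and $N_2$ are the {\em local supervisors}, and $N_k$ is the {\em a posteriori supervisor}. In~\cite{relaxed} they are written $\supCN_{i+k}$ and $\supCN'_k$. By~(\ref{eq:proj}), $P_{i+k}(M)=N_i\parallel N_k$ and $P_k(M)=N_k$. If $N_i$ and $N_k$ are nonconflicting for $i=1,2$, then $M$ is a conditionally controllable and conditionally normal sublanguage of $K$~\cite[Theorem~16]{relaxed}.

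  A lower bound would say little if it relied on instances where the computed language cannot be used. We therefore prove our lower bounds for the following class.

  \begin{definition}[Conflict-free instance]\label{def:free}
    An instance is {\em conflict-free\/} if the languages $N_1$, $N_2$, $N_k$ are pairwise nonconflicting, $\overline{M}$ is conditionally decomposable, and $M$ is conditionally closed.
  \end{definition}

  On a conflict-free instance with $M\neq\emptyset$, Problem~\ref{problem} has a solution for the specification $M$~\cite[Theorem~11]{relaxed}. We start with the upper bound.

  \begin{proposition}\label{prop:upper}
    For every instance of size $n$, generators for $N_k$ and $M$ can be computed in time $\exp_4(O(n))$. In particular, they have at most $\exp_4(O(n))$ states.
  \end{proposition}
  \begin{proof}
    The subset construction gives generators with $2^{O(n)}$ states for $P_{i+k}(K)$ and $G_i\parallel G_k$. By Lemma~\ref{lem:supcn}, $N_i$ has a generator with $\exp_2(O(n))$ states. Hence $P_k(N_1)\cap P_k(N_2)$ has one with $\exp_3(O(n))$ states. A second application of Lemma~\ref{lem:supcn} gives $N_k$, and a product gives $M$.
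  \qed\end{proof}

  For comparison, the same lemma bounds the monolithic supervisor by $2^{O(n^3)}$ states and the a priori supervisor $\supCN(P_k(K),L(G_k))$ by $\exp_2(O(n))$ states. Our main results show that the four exponentials of Proposition~\ref{prop:upper} are needed. They are proved in Section~\ref{sec:proofs}.

  \begin{theorem}\label{thm:size}
    There are fixed generators $G_1$ and $G_2$, with $\Sigma_k=\Sigma_1\cap\Sigma_2$, $\Sigma_c\subseteq\Sigma_o$, and $P_k$ an $L(G_i)$-observer for $i=1,2$, such that for every $n\ge1$ some specification $K$ with $O(n)$ states has the following properties.
    \begin{enumerate}
      \item[(i)] It forms a conflict-free instance with $G_1$, $G_2$, $\Sigma_k$, and $M\neq\emptyset$.
      \item[(ii)] Every generator marking $N_k$ has more than $\exp_4(n)$ states.
      \item[(iii)] Every generator marking a nonempty conditionally controllable and conditionally normal sublanguage of $K$ has more than $\exp_4(n)$ states.
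      \item[(iv)] If $S_1$ and $S_2$ solve Problem~\ref{problem} for a nonempty sublanguage of $K$, then every generator representing $S_2$ has $\Omega(\exp_4(n))$ states.
    \end{enumerate}
  \end{theorem}

  \begin{theorem}\label{thm:time}
    Deciding whether $M\neq\emptyset$ (equivalently, $N_k\neq\emptyset$) for a given instance is {\rm 4EXPTIME}-complete. Hardness holds for the fixed plant of Theorem~\ref{thm:size} and for conflict-free instances in which $M\neq\emptyset$ if and only if $K$ has a nonempty conditionally controllable and conditionally normal sublanguage.
  \end{theorem}

  The last clause extends the time bound to every method that succeeds at least as often as~(\ref{eq:synthesis}), whatever representation it uses for its result.

  \begin{cor}\label{cor:any}
    Consider any algorithm that, on conflict-free instances, answers ``yes'' whenever $M\neq\emptyset$, and ``no'' whenever $K$ has no nonempty conditionally controllable and conditionally normal sublanguage. It does not run in time $O(\exp_4(n^{\delta}))$, where $\delta>0$ is an absolute constant.
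  \end{cor}
  \begin{proof}
    By the time hierarchy theorem, some problem in 4EXPTIME cannot be decided in time $O(\exp_4(\ell))$ on inputs of length $\ell$. Theorem~\ref{thm:time} reduces it to instances of size $O(\ell^c)$ on which the algorithm decides whether $M\neq\emptyset$. Take $\delta<1/c$.
  \qed\end{proof}

\section{Automata with quantified tracks}\label{sec:quantified}
  This section contains no control theory. It adapts the counting method of~\cite{Stockmeyer} to the form in which the plant will use it. Throughout, $\Delta$ is the seven-letter alphabet $\{0,1\}^2\cup\{\#,\$,\bot\}$. A tuple of words of equal length is identified with a word over the product alphabet.

  \begin{definition}[Quantified automaton]
    A {\em quantified automaton of depth $j$\/} over $\Gamma$ is a complete deterministic automaton $\mathcal{A}$ over $\Gamma\times\Delta^j$. It {\em defines\/} the language
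    \[
      \{\,w\in\Gamma^* \mid \forall x_1\,\exists x_2\,\forall x_3\cdots:\ \mathcal{A}\text{ accepts }(w,x_1,\dots,x_j)\,\},
    \]
    where the $j$ quantifiers alternate and range over $\Delta^{|w|}$.
  \end{definition}

  A condition on $w$ alone can be moved inside the quantifiers. Hence the intersection of the defined language with the language of an $m$-state complete deterministic automaton is defined at the same depth, with $m$ times as many states.

\subsection{Counting}
  For a finite set $\Theta\supseteq\{0,1\}$, let $\Gamma_\Theta=\Theta^2\cup\{\#,\$\}$. The elements of $\Theta^2$ are {\em cells}, and their two components are the {\em top\/} and the {\em bottom}. For $\lambda\ge2$, let $\Loc_\lambda(\Theta)$ be the set of words $w\in\Gamma_\Theta^*$ such that, for all positions $p<q$,
  \begin{enumerate}
    \item[(L1)] if $q-p<\lambda$ and $w_p=\#$, then $w_q$ is a cell;
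    \item[(L2)] if $q-p=\lambda$ and $w_p=\#$, then $w_q$ is not a cell;
    \item[(L3)] if $q-p=\lambda$ and $w_p$, $w_q$ are cells, then the bottom of $w_p$ is the top of $w_q$.
  \end{enumerate}
  A {\em table\/} is a word $\#z_1\#z_2\cdots\#z_h\$$, $h\ge1$, whose {\em rows\/} $z_1,\dots,z_h$ are nonempty words of cells. A table belongs to $\Loc_\lambda(\Theta)$ if and only if all rows have length $\lambda-1$ and the bottom of each row is the top of the next. We use the fixed regular set of tables
  \[
    C=\#(0,1)(0,0)^*\,\bigl(\#(1,0)^*(0,1)\{(0,0),(1,1)\}^*\bigr)^*\,\#(1,0)^+\,\$ .
  \]
  Read tops and bottoms as binary numbers, least significant bit first. In a word of $C$, the first top is zero. A row followed by $\#$ has a top that is not all ones, and its bottom is its top plus one. The row followed by $\$$ has the top consisting of ones.

  \begin{lemma}\label{lem:count}
    Let $n\ge1$, $\lambda_0=n+1$, and $\lambda_{j+1}=\lambda_j2^{\lambda_j-1}+1$, so that $\lambda_j>\exp_j(n)$. For fixed $j$ and $\Theta$,
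    \begin{enumerate}
      \item[(a)] $C\cap\Loc_{\lambda_j}(\Theta)$ consists of one word, and its length is $\lambda_{j+1}$;
      \item[(b)] $\Loc_{\lambda_j}(\Theta)$ is defined by a quantified automaton of depth $j+1$ with $O(n)$ states, computable in time polynomial in $n$.
    \end{enumerate}
  \end{lemma}
  \begin{proof}
    Call a language over $\Delta\setminus\{\bot\}$ a {\em $\lambda$-ruler\/} if the lengths of its words ending with $\$$ form the set $\{\lambda\}$, and the lengths of its other nonempty words form the set $\{1,\dots,\lambda-1\}$.

    Let $\lambda=\lambda_j$, and consider a word of $\overline{C}\cap\Loc_\lambda(\Theta)$. By (L1) and (L2), the letters that are not cells stand exactly at the positions $1,\lambda+1,2\lambda+1,\dots$ By (L3), the $h$th complete row has top $h-1$. The letter after this row, if present, is therefore $\#$ for $h<2^{\lambda-1}$ and $\$$ for $h=2^{\lambda-1}$. So the word has length at most $\lambda_{j+1}$, with equality if and only if it ends with $\$$. In that case it is the table counting from $0$ to $2^{\lambda-1}-1$. This table and all its prefixes do belong to $\overline{C}\cap\Loc_\lambda(\Theta)$. This proves (a), and shows that $\overline{C}\cap\Loc_{\lambda_j}(\{0,1\})$ is a $\lambda_{j+1}$-ruler.

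    The prefixes of $\#^n\$$ form a $\lambda_0$-ruler, defined at depth $0$ with $O(n)$ states. By induction, (b) now follows from this claim: if a $\lambda$-ruler $Y$ is defined by an automaton $\mathcal{A}$ of depth $j$ with $m$ states, then $\Loc_\lambda(\Theta)$ is defined at depth $j+1$ with $O(m)$ states.

    Say that $y\in\Delta^{|w|}$ {\em accuses\/} $w$ if $y=\bot^p\,y'\,\bot^{|w|-q}$, where $1\le p<q$ and $y'$ contains no $\bot$, and one of the following holds:
    \begin{itemize}
      \item $y'$ does not end with $\$$, $w_p=\#$, and $w_q$ is not a cell;
      \item $y'$ ends with $\$$, and the letters $w_p$, $w_q$ would violate (L2) or (L3) if they stood at distance $\lambda$.
    \end{itemize}
    Since $|y'|=q-p$ and $Y$ is a $\lambda$-ruler, $w\notin\Loc_\lambda(\Theta)$ if and only if $w$ is accused by some $y$ with $y'\in Y$. Thus $w\in\Loc_\lambda(\Theta)$ if and only if
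    \[
      \forall y\,\exists x_1\,\forall x_2\cdots:\ y\text{ does not accuse }w,\text{ or }\mathcal{A}\text{ rejects the factor of }(y,x_1,\dots,x_j)\text{ at positions }p+1,\dots,q.
    \]
    The condition after the quantifiers is checked by a deterministic automaton that stores the letters $w_p$, $w_q$, $y_q$, the progress in the pattern $\bot^+(\Delta\setminus\{\bot\})^+\bot^*$, and a state of $\mathcal{A}$. It has $O(m)$ states.
  \qed\end{proof}

\subsection{Balanced sets of records}
  Fix a 4EXPTIME-complete language and a one-tape alternating Turing machine deciding it. On input $x$, the machine stays within the first $\exp_3(n)$ tape squares, where $n=(|x|+2)^c$ for a constant $c\ge1$. As usual, we may assume that every computation halts and that every nonhalting configuration has two successors, numbered $0$ and $1$. A configuration is {\em winning\/} if it is accepting, or existential with a winning successor, or universal with two winning successors. Configurations are written as words over an alphabet $\Theta\supseteq\{0,1\}$, with one letter for each tape square. From now on, $A=\Gamma_\Theta$.

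  A {\em record\/} is a word over $A\times\{0,1\}$. A set $W$ of records is {\em balanced\/} if $w(a,j)\in\overline{W}$ implies $w(a,1-j)\in\overline{W}$. In the plant, the letter $a$ will be controllable and the bit $j$ uncontrollable. A union of balanced sets is balanced, so every set of records has a largest balanced subset.

  \begin{proposition}\label{prop:records}
    For quantified automata over $A\times\{0,1\}$, the following holds.
    \begin{enumerate}
      \item[(a)] For $j\in\{3,4\}$ and $n\ge1$, some automaton of depth $j$ with $O(n)$ states defines a nonempty balanced set of records, all of which are longer than $\exp_j(n)$.
      \item[(b)] It is {\rm 4EXPTIME}-hard to decide whether the set defined by a given automaton of depth $4$ has a nonempty balanced subset.
    \end{enumerate}
  \end{proposition}
  \begin{proof}
    For (a), take the records whose first component is the word of $C\cap\Loc_{\lambda_{j-1}}(\Theta)$, with arbitrary bits, and apply Lemma~\ref{lem:count}.

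    For (b), let $x$ be an input of the machine. Let $V$ be the set of records whose first component is a table in $\Loc_{\lambda_3}(\Theta)$ and which satisfy the following conditions.
    \begin{itemize}
      \item The first top is the initial configuration on $x$, padded with blanks.
      \item In every row but the last, the top is a nonhalting configuration and the bottom is one of its successors. If the top is universal, the number of this successor is the bit attached to the $\#$ before the row.
      \item In the last row, the top and the bottom are the same accepting configuration.
    \end{itemize}
    A step of the machine changes a configuration only next to the head. Hence a deterministic automaton with $O(|x|+1)$ states checks these conditions and the form of a table. By Lemma~\ref{lem:count}, an automaton of depth $4$ defining $V$ is computable in polynomial time. The rows have length $\lambda_3-1\ge\exp_3(n)$, which suffices for all computations on $x$.

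    Assume that the initial configuration is winning, and let $W$ consist of the records of $V$ in which all configurations are winning. For either bit, a winning nonhalting configuration has a permitted winning successor. Since computations halt, a table can be completed from every reachable winning configuration, whatever the bit of the next $\#$ is. Thus $W$ is nonempty, and the bit of a $\#$ that ends a word of $\overline{W}$ can be flipped within $\overline{W}$. The other bits do not affect membership in $W$. So $W$ is balanced.

    Assume now that the initial configuration is not winning, and that $W\subseteq V$ is nonempty and balanced. Let $w\in\overline{W}$ consist of complete rows, each with its preceding $\#$, and let the configuration $z$ reached by these rows be not winning. Initially, $w=\eps$. In every extension of $w$ to a record of $W$, the next letter is $\#$, and the next row has top $z$. This row is not the last one, so $z$ is nonhalting. Since $W$ is balanced, $w(\#,0)$ and $w(\#,1)$ both belong to $\overline{W}$. If $z$ is universal, choose the bit of a successor that is not winning; otherwise choose any bit. Extending by one row within $\overline{W}$, we reach a successor of $z$ that is not winning. Repeating this gives an infinite computation, a contradiction.
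  \qed\end{proof}

\section{Lower bounds for the a posteriori supervisor}\label{sec:lower}
  We now construct a plant on which the synthesis~(\ref{eq:synthesis}) computes the largest balanced subset of any set defined at depth $4$. The plant depends only on the fixed alphabets $A$ and $\Delta$.

\subsection{The plant and the specification}
  The events are listed below, where $a$ ranges over $A$, and $b,c,d,e$ range over $\Delta$. The coordinator alphabet is $\Sigma_k=\Sigma_1\cap\Sigma_2$.
  \begin{center}
  \renewcommand{\arraystretch}{1.2}
  \begin{tabular}{llll}
    \hline
     & observable, & observable, & unobservable,\\[-1mm]
     & controllable & uncontrollable & uncontrollable\\
    \hline
    $\Sigma_k$ & $a$, $\Stop$, $\End$ & $r_0$, $r_1$ & $\langle b,c,d\rangle$, $u$, $v$\\
    $\Sigma_1\setminus\Sigma_k$ & $g_1$ & $\full$, $[b,c]_1$, $[b,c,d]_1$ & $\free$, $\test$, $\err$\\
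    $\Sigma_2\setminus\Sigma_k$ & $g_2$ & $\blind$, $\refute$, $\prove$, $[b,c,d]_2$, $[b,c,d,e]_2$ & $\langle e\rangle$\\
    \hline
  \end{tabular}
  \end{center}
  A subsystem first executes a {\em mode\/} $\mu$, then any number of {\em rounds}, then $\Stop$, and finally a {\em tail}. Let $R$ be the set of all words $\rho=a\,r_j\,\langle b,c,d\rangle$, where $j\in\{0,1\}$. The set $R_\mu$ of rounds of mode $\mu$ consists of the words $\rho\in R$ followed by the private events shown in the next table. There, $b,c,d$ are the letters occurring in $\rho$, while $c',e\in\Delta$ are arbitrary.
  \begin{center}
  \renewcommand{\arraystretch}{1.2}
  \begin{tabular}{llll}
    \hline
     & mode $\mu$ & rounds $R_\mu$ & tails $T_\mu$\\
    \hline
    $G_1$ & $\free$ & $\rho\,[b,c']_1$ & $\{\eps,\,g_1,\,g_1u,\,g_1uv\}\,\End$\\
          & $\test$ & $\rho\,[b,c]_1$ & $\{\eps,\,g_1,\,g_1u\}\,\End\ \cup\ g_1uv\,\{\eps,\ g_1\,\End,\ g_1\,\err\,\End\}$\\
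          & $\full$ & $\rho\,[b,c,d]_1$ & $T_{\test}$\\
    \hline
    $G_2$ & $\blind$ & $\rho$ & $\{\eps,\,u,\,ug_2,\,ug_2v\}\,\End$\\
          & $\refute$ & $\rho\,\langle e\rangle\,[b,c,d]_2$ & $T_{\blind}$\\
          & $\prove$ & $\rho\,[b,c,d,e]_2$ & $T_{\blind}\cup\{ug_2v\}$\\
    \hline
  \end{tabular}
  \end{center}
  Let $L_m(G_i)$ be the union of the languages $\mu\,R_\mu^*\,\Stop\,T_\mu$ over the three modes of $G_i$, and let $L(G_i)=\overline{L_m(G_i)}$. Both marked languages project onto
  \[
    L_m(G_k)=R^*\,\Stop\,\{\End,\ u\,\End,\ uv\,\End,\ uv\}.
  \]
  Hence $G_i\parallel G_k$ has the same languages as $G_i$. The table also shows that, after any word of $L(G_i)$, each event that the coordinator allows next can be executed after suitable private events. Thus $P_k$ is an $L(G_i)$-observer.

  A {\em play\/} is a word $t\in R^*$. We identify it with the quadruple $(w,\mathbf b,\mathbf c,\mathbf d)$, where the record $w$ lists the pairs $(a,j)$ of its rounds and $\mathbf b,\mathbf c,\mathbf d\in\Delta^{|w|}$ list the letters $b,c,d$. Every word of $L(G_1)$, $L(G_2)$, or $L(G_k)$ that contains $\Stop$ has a play, and hence a record. In the modes $\refute$ and $\prove$, it also determines a word $\mathbf e\in\Delta^{|w|}$.

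  A word of $L(G_1)$ is {\em critical\/} if its mode is $\test$ or $\full$ and it ends with $v$. The following facts about a word $s\in L(G_i)$ are read off the table.
  \begin{enumerate}
    \item[(F1)] If $s$ does not contain $\Stop$, then for every play $t$ with prefix $P_k(s)$, the word $s$ extends, without $g_i$, to a marked word with projection $t\,\Stop\,\End$.
    \item[(F2)] If $s$ contains $\End$, then $s$ is marked. If $s$ contains $\Stop$ but not $\End$, and is not critical, then $s\,\End$ is marked.
    \item[(F3)] If $s$ is critical, then $s$ and $s\,g_1\,\End$ are marked, and $g_1$ is the only event possible after $s$.
  \end{enumerate}

  Now let $\mathcal{A}$ be a quantified automaton of depth $4$ over $A\times\{0,1\}$ with $m$ states. A word $\mathbf e$ is a {\em witness\/} for the play $(w,\mathbf b,\mathbf c,\mathbf d)$ if $\mathcal{A}$ accepts $(w,\mathbf b,\mathbf c,\mathbf d,\mathbf e)$. A play is {\em accepted\/} if it has a witness. The set defined by $\mathcal{A}$ is then
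  \begin{equation}\label{eq:V}
    V=\{\,w \mid \forall\mathbf b\,\exists\mathbf c\,\forall\mathbf d:\ (w,\mathbf b,\mathbf c,\mathbf d)\text{ is accepted}\,\}.
  \end{equation}
  Let $W$ be its largest balanced subset. The specification is $K=K_1\parallel K_2$, where
  \begin{itemize}
    \item $K_1$ consists of the words of $L_m(G_1)$ without $\err$;
    \item $K_2$ consists of the words of $L_m(G_2)$ without $g_2$, those of mode $\prove$ whose $\mathbf e$ is a witness for their play, and those of mode $\refute$ whose $\mathbf e$ is not a witness for their play.
  \end{itemize}

  Each of the four steps of the synthesis will evaluate one quantifier. The projection $P_{1+k}(K)$ gives $\exists\mathbf e$, normality of $N_1$ gives $\forall\mathbf d$, the projection $P_k(N_1)$ gives $\exists\mathbf c$, and normality of $N_k$ gives $\forall\mathbf b$. The modes $\prove$, $\test$, and $\free$ carry this computation. The mode $\refute$ lets $G_2$ follow the plays that have no witness, without creating a conflict. The mode $\full$ makes $M$ conditionally closed, and the mode $\blind$ transfers the lower bound to all sublanguages. The second $g_1$ in $T_{\test}$ is an exit that makes $\overline{K}$ decomposable, but that no normal sublanguage can use.

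  \begin{lemma}\label{lem:instance}
    The language $K$ has a generator with $O(m)$ states, and $K$ and $\overline{K}$ are conditionally decomposable. Moreover,
    \begin{equation}\label{eq:PkK}
      P_k(K)=R^*\,\Stop\,\{\eps,u,uv\}\,\End\ \cup\ \{\,t\,\Stop\,uv \mid t\text{ is an accepted play}\,\},
    \end{equation}
    $P_{2+k}(K)=K_2$, and $P_{1+k}(K)$ is $K_1$ without the critical words whose play is not accepted.
  \end{lemma}
  \begin{proof}
    The language $K_1$ is fixed. A generator for $K_2$ runs $G_2$, stores the current round, and performs one step of $\mathcal{A}$ in each round. This gives the size bound.

    Since $K$ is a product, it is conditionally decomposable. For $\overline{K}$, it suffices to show that $K_1$ and $K_2$ are nonconflicting. Let $s_i\in\overline{K_i}$ have the same projection. If it does not contain $\Stop$, apply (F1) to both words with the same play. If it contains $\Stop$ but not $\End$, append $\End$ to both words, preceded by $g_1$ in the case of a critical $s_1$. No $\err$ or $g_2$ is added, so the resulting words lie in $K_1$ and $K_2$. If it contains $\End$, nothing needs to be added.

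    The modes $\free$ and $\test$ show that $P_k(K_1)=L_m(G_k)$. In $P_k(K_2)$, the words $t\,\Stop\,\End$ and $t\,\Stop\,u\,\End$ come from the mode $\blind$. The word $t\,\Stop\,uv\,\End$ comes from the mode $\prove$ if $t$ is accepted, and from the mode $\refute$ if it is not. The word $t\,\Stop\,uv$ can come only from the mode $\prove$, and does so if and only if $t$ is accepted. Thus $P_k(K_2)$ is the right-hand side of~(\ref{eq:PkK}), and the three formulas follow from~(\ref{eq:proj}).
  \qed\end{proof}

\subsection{Computation of the three supervisors}
  Let $s\in L(G_1)$ contain $\Stop$. If its mode is $\full$, its observation reveals its play, and we say that $s$ {\em tests\/} this play. Otherwise, its observation reveals the record $w$ and the two words $\mathbf b,\mathbf c'$ spelled by the events $[\,\cdot\,,\cdot\,]_1$, and we say that $s$ {\em tests\/} all plays $(w,\mathbf b,\mathbf c',\mathbf d)$ with $\mathbf d\in\Delta^{|w|}$. The word $s$ is {\em cleared\/} if all plays it tests are accepted. This depends only on $Q(s)$. Note that a critical word tests its own play.

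  \begin{lemma}\label{lem:local}
    Let $Z_1$ consist of the words of $L(G_1)$ without $g_1$ and the cleared words with exactly one $g_1$. Let $Z_2$ consist of the words of $L(G_2)$ without $g_2$, those of mode $\prove$ whose $\mathbf e$ is a witness, and those of mode $\refute$ whose play is not accepted. Then $N_i=Z_i\cap L_m(G_i)$ and $\overline{N_i}=Z_i$, for $i=1,2$. Moreover, $P_k(N_2)=P_k(K)$.
  \end{lemma}
  \begin{proof}
    The language $Z_i$ is prefix-closed. By (F1)--(F3), each of its words extends to a marked word without a further $g_i$, so $Z_i$ is the closure of $Z_i\cap L_m(G_i)$. The membership of a word of $L(G_i)$ in $Z_i$ depends only on its observation, and $Z_i$ is left only by the controllable event $g_i$. Thus $Z_i\cap L_m(G_i)$ is controllable and normal. It is contained in $P_{i+k}(K)$ by Lemma~\ref{lem:instance}. For $i=1$, we use that $\err$ occurs only after a second $g_1$ and that a cleared critical word has an accepted play. Hence $Z_i\cap L_m(G_i)\subseteq N_i$, and it remains to show that $\overline{N_i}\subseteq Z_i$.

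    No word of $\overline{N_1}$ contains a second $g_1$. Otherwise normality would allow the unobservable event $\err$ right after it. Now let $s\in\overline{N_1}$ end with its first $g_1$, and let $t$ be a play tested by $s$. There is a critical word $s'$ with play $t$ and $Q(s')=Q(s)$. Its mode is $\full$ if that of $s$ is, and $\test$ otherwise. By normality, $s'\in\overline{N_1}$. Since $s'$ can be continued only by a second $g_1$, it belongs to $N_1\subseteq P_{1+k}(K)$. By Lemma~\ref{lem:instance}, $t$ is accepted. So $s$ and its extensions are cleared, and $\overline{N_1}\subseteq Z_1$.

    A word of $\overline{K_2}\setminus Z_2$ has mode $\refute$, contains $g_2$, and has an accepted play. Replacing its $\mathbf e$ by a witness gives a word of $L(G_2)\setminus\overline{K_2}$ with the same observation. By normality, $\overline{N_2}\subseteq Z_2$.

    Finally, the words of $K_2$ used to prove~(\ref{eq:PkK}) all lie in $Z_2$, so $P_k(N_2)=P_k(K)$.
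  \qed\end{proof}

  The next lemma shows that $V$ can be read from the projection of $N_1$.

  \begin{lemma}\label{lem:V}
    Let $w$ be a record.
    \begin{enumerate}
      \item[(a)] If $w\in V$, then every word of $P_k(K)$ with record $w$ belongs to $P_k(N_1)$.
      \item[(b)] If $t\,\Stop\,u\in P_k(\overline{N_1})$ for every play $t$ with record $w$, then $w\in V$.
    \end{enumerate}
  \end{lemma}
  \begin{proof}
    (a) Let $t=(w,\mathbf b,\mathbf c,\mathbf d)$. By~(\ref{eq:V}), there is $\mathbf c'$ such that all plays $(w,\mathbf b,\mathbf c',\mathbf d')$ are accepted. The words of mode $\free$ with play $t$ that report $\mathbf c'$ are cleared. They give $t\,\Stop\,\{\eps,u,uv\}\,\End\subseteq P_k(N_1)$. If $t$ is accepted, then the critical word of mode $\full$ with play $t$ is cleared, and it projects to $t\,\Stop\,uv$.

    (b) Assume that $w\notin V$. Then there is $\mathbf b$ such that, for every $\mathbf c'$, some play $(w,\mathbf b,\mathbf c',\mathbf d')$ is not accepted. Let $t$ be one of these plays that are not accepted. No word with play $t$ is cleared: in mode $\full$ it tests $t$, and in the other modes it tests all plays $(w,\mathbf b,\mathbf c',\mathbf d')$ for one $\mathbf c'$. Since $u$ is preceded by $g_1$ in $G_1$, Lemma~\ref{lem:local} gives $t\,\Stop\,u\notin P_k(\overline{N_1})$.
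  \qed\end{proof}

  \begin{lemma}\label{lem:B}
    Let $B\subseteq P_k(N_1)$ satisfy the following two conditions:
    \begin{enumerate}
      \item[(B1)] if $za\in\overline{B}$ and $a\in A$, then $zar_0\in\overline{B}$ and $zar_1\in\overline{B}$;
      \item[(B2)] if $t\,\Stop\in\overline{B}$, then $t'\,\Stop\,u\in\overline{B}$ for every play $t'$ with the same record as $t$.
    \end{enumerate}
    Then the record of every word of $B$ belongs to $W$.
  \end{lemma}
  \begin{proof}
    The records of the words of $B$ form a balanced set by (B1). They belong to $V$ by (B2) and Lemma~\ref{lem:V}(b).
  \qed\end{proof}

  We can now describe the outcome of the synthesis.

  \begin{proposition}\label{prop:main}
    For the instance constructed from $\mathcal{A}$, the following holds.
    \begin{enumerate}
      \item[(a)] $N_k$ consists of the words of $P_k(K)$ whose record belongs to $W$. In particular, $M\neq\emptyset$ if and only if $W\neq\emptyset$.
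      \item[(b)] The instance is conflict-free.
      \item[(c)] If $K'\subseteq K$ is nonempty, conditionally controllable, and conditionally normal, then $P_{2+k}(K')$ contains a word of mode $\blind$, and the record of every such word belongs to $W$.
    \end{enumerate}
  \end{proposition}
  \begin{proof}
    (a) Let $E$ be the set of words of $P_k(K)$ with record in $W$. The language $N_k$ satisfies (B1) by controllability and (B2) by normality. Hence $N_k\subseteq E$ by Lemma~\ref{lem:B}.

    Conversely, $E\subseteq P_k(N_1)\cap P_k(N_2)$ by Lemmata~\ref{lem:local} and~\ref{lem:V}(a). By~(\ref{eq:PkK}), a word $z\in L(G_k)$ containing $\Stop$ lies in $\overline{E}$ if and only if its record is in $W$. A word $z\in L(G_k)$ without $\Stop$ lies in $\overline{E}$ if and only if $Q(z)$ is a prefix of $Q(t)$ for a play $t$ with record in $W$. Both conditions depend only on $Q(z)$, so $E$ is normal. In particular, no unobservable event leaves $\overline{E}$. The remaining uncontrollable events are $r_0$ and $r_1$, and they do not leave $\overline{E}$ because $W$ is balanced. Thus $E$ is also controllable, and $E\subseteq N_k$.

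    (b) Let $s_1\in Z_1$ and $s_2\in Z_2$ have the same projection $z$. We extend them to words of $N_1$ and $N_2$ with a common projection $z'$, in such a way that the record of $z'$ is in $W$ whenever $z\in\overline{N_k}$.
    \begin{itemize}
      \item If $z$ does not contain $\Stop$, apply (F1) to both words with the same play. If $z\in\overline{N_k}$, choose a play with record in $W$.
      \item If $z$ contains $\Stop$ and $s_1$ is not critical, apply (F2) to both words.
      \item If $s_1$ is critical, then $s_1\in N_1$. It is cleared, so the common play is accepted. The word $s_2$ ends with $ug_2v$ and lies in $Z_2$, so its mode is neither $\blind$ nor $\refute$. Hence its mode is $\prove$, and $s_2\in N_2$. No extension is needed.
    \end{itemize}
    Thus $N_1$ and $N_2$ are nonconflicting. If $z\in\overline{N_k}$, then $z'\in N_k$ by (a). Therefore $\overline{M}=\overline{N_1}\parallel\overline{N_2}\parallel\overline{N_k}$, which is a product and hence conditionally decomposable. Every word of $\overline{N_k}$ is the projection of a word of $Z_1$ and of a word of $Z_2$. So the same extensions show that $N_i$ and $N_k$ are nonconflicting, for $i=1,2$.

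    For conditional closedness, recall that $P_{i+k}(M)=N_i\parallel N_k$, and let $s\in\overline{N_i\parallel N_k}\cap L_m(G_i)$. Then $s\in Z_i\cap L_m(G_i)=N_i$, so $P_k(s)\in P_k(K)$. Since $P_k(s)\in\overline{N_k}$, its record is in $W$. By (a), $P_k(s)\in N_k$, that is, $s\in N_i\parallel N_k$.

    (c) Let $B=\{z \mid \blind\,z\in P_{2+k}(K')\}$. The event $\blind$ is uncontrollable, so $B\neq\emptyset$. A word of $K_2$ of mode $\blind$ has no private event other than the mode. Hence $B\subseteq P_k(K')$. Since $P_{1+k}(K')$ is controllable and normal, it is contained in $N_1$, and so $B\subseteq P_k(N_1)$. Controllability of $P_{2+k}(K')$ gives (B1). Its normality gives (B2), because $\blind\,t'\,\Stop\,u$ belongs to $L(G_2)$ and has the same observation as $\blind\,t\,\Stop$. Lemma~\ref{lem:B} completes the proof.
  \qed\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs}
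  \paragraph{Proof of Theorem~\ref{thm:size}}
  Apply the construction to the automaton of Proposition~\ref{prop:records}(a) with $j=4$. Then $W=V$ is nonempty, and all its records are longer than $\exp_4(n)$. By Lemma~\ref{lem:instance}, $K$ has $O(n)$ states, and Proposition~\ref{prop:main}(a,b) gives (i).

  In a generator with $h$ states, every prefix of a marked word can be completed to a marked word by fewer than $h$ events. All words of $N_k$ are longer than $\exp_4(n)$, which gives (ii). Let $K'$ be a sublanguage as in (iii). By Proposition~\ref{prop:main}(c), some $s\in\overline{K'}$ has $P_{2+k}(s)=\blind$, and every completion of $s$ in $K'$ contains more than $\exp_4(n)$ rounds. This gives (iii).

  Finally, let $S_1$ and $S_2$ solve Problem~\ref{problem} for a nonempty $K'\subseteq K$. Then $L_m(S_2/[G_2\parallel G_k])=P_{2+k}(K')$. By~\cite[Theorem~7]{relaxed}, $K'$ is conditionally controllable and conditionally observable. It is conditionally normal because $\Sigma_c\subseteq\Sigma_o$. By Proposition~\ref{prop:main}(c) again, the generator $S_2\parallel G_2\parallel G_k$ has more than $\exp_4(n)$ states. Since $G_2\parallel G_k$ is fixed, (iv) follows.
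  \qed

  \paragraph{Proof of Theorem~\ref{thm:time}}
  Membership in 4EXPTIME follows from Proposition~\ref{prop:upper}. A generator for $K$ is computable from $\mathcal{A}$ in polynomial time. By Proposition~\ref{prop:main}, the instance is conflict-free, and $M\neq\emptyset$ if and only if $W\neq\emptyset$. Hardness thus follows from Proposition~\ref{prop:records}(b). If $M\neq\emptyset$, then $M$ is a nonempty conditionally controllable and conditionally normal sublanguage of $K$. Conversely, if $K$ has such a sublanguage, then $W\neq\emptyset$ by Proposition~\ref{prop:main}(c).
  \qed

  \begin{remark}\label{rem:savings}
    Three possible savings suggested by~\cite{relaxed} fail on these instances.
    \begin{enumerate}
      \item Running the a priori supervisor first removes nothing, because $\overline{P_k(K)}=L(G_k)$ by~(\ref{eq:PkK}).
      \item Computing a separate a posteriori supervisor for each $P_k(N_i)$ does not help. Since $P_k(N_1)\subseteq P_k(N_2)$, the first of them is already $N_k$.
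      \item With full observation and nonconflicting local supervisors, the observer and OCC properties make the a posteriori supervisor unnecessary~\cite[Proposition~15]{relaxed}. With partial observation, they do not even lower its worst-case cost. Indeed, declare $u$ and $v$ controllable. Every uncontrollable event of $\Sigma_k$ then directly follows an event of $\Sigma_k$ in $G_i$, so $P_k$ is OCC for $L(G_i)$. The computation of the supervisors used only that $u$ and $v$ are unobservable. Hence Theorem~\ref{thm:size}(i)--(iii) and Theorem~\ref{thm:time} remain valid for this variant, in which $\Sigma_c\subseteq\Sigma_o$ no longer holds.
    \end{enumerate}
  \end{remark}

  \begin{remark}\label{rem:scope}
    The bounds measure the cost of the framework, not the cost of controlling the plant by arbitrary means. The one-state supervisors that always disable $g_1$ and $g_2$ give a nonblocking closed loop, which marks a nonempty sublanguage of $K$. This sublanguage is not conditionally controllable, because its projection to $\Sigma_{2+k}$ never permits $u$.
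  \end{remark}

\subsection{Prefix-closed specifications}
  The construction uses both unobservable coordinator events and marking, and the fourth exponential disappears without either of them. If $\Sigma_k\subseteq\Sigma_o$, then the last supremal sublanguage in~(\ref{eq:synthesis}) is computed in polynomial time~\cite{CL08}, and the bound of Proposition~\ref{prop:upper} drops to $\exp_3(O(n))$. For prefix-closed specifications, the saving comes from decomposability.

  \begin{theorem}\label{thm:closed}
    For instances of size $n$ with a prefix-closed specification, a generator for $N_k$ can be computed in time $\exp_3(O(n^4))$. For a fixed plant, there are such instances of size $O(n)$ for which every generator marking $N_k$ has more than $\exp_3(n)$ states.
  \end{theorem}
  \begin{proof}
    (Upper bound) The languages $N_1$, $N_2$, $N_k$ are prefix-closed. For $\{i,j\}=\{1,2\}$, let $L_i=L(G_i\parallel G_k)$ and
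    \[
      F_i=P_{i+k}\bigl(\{\,x\in L(G_1\parallel G_2)\setminus K \mid P_{j+k}(x)\in P_{j+k}(K)\,\}\bigr)\subseteq L_i.
    \]
    This language is accepted by a nondeterministic automaton with $O(n^4)$ states. By conditional decomposability, it is disjoint from $P_{i+k}(K)$. Moreover,
    \begin{equation}\label{eq:F}
      s\in L_i\setminus F_i \ \text{ and }\ P_k(s)\in P_k(K) \quad\text{imply}\quad s\in P_{i+k}(K).
    \end{equation}
    To see this, choose $s'\in P_{j+k}(K)$ with $P_k(s')=P_k(s)$, and $x\in\{s\}\parallel\{s'\}$. Then $x\in L(G_1\parallel G_2)$, and $s\notin F_i$ forces $x\in K$.

    Let $H_i$ be the set of words $s\in L_i$ such that no prefix of $Q(s)$ can be extended by zero or more uncontrollable events to a word of $Q(F_i)$, cf.~\cite{Brandt}. It has a generator with $2^{O(n^4)}$ states, and it is prefix-closed, controllable, normal, and disjoint from $F_i$. It also contains $N_i$. Indeed, if $s\in N_i$, $s'\in L_i$, and $Q(s')\in Q(s)\Sigma_u^*$, then normality and controllability give $s'\in N_i$, so $s'\notin F_i$. Define
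    \[
      H_k=\supCN\bigl(P_k(K)\cap P_k(H_1)\cap P_k(H_2),\,L(G_k)\bigr).
    \]
    Then $N_k\subseteq H_k$. Conversely, $H_i\parallel H_k$ is contained in $P_{i+k}(K)$ by~(\ref{eq:F}), and it is controllable and normal with respect to $L_i$ by Lemma~\ref{lem:product}. Hence $H_i\parallel H_k\subseteq N_i$, and $H_k=P_k(H_i\parallel H_k)\subseteq P_k(N_i)$, for $i=1,2$. Thus $H_k=N_k$. One subset construction and Lemma~\ref{lem:supcn} give the stated time.

    (Lower bound) Take the plant above with all states marked, and the automaton of Proposition~\ref{prop:records}(a) with $j=3$. Call a play accepted if this automaton accepts it, so that~(\ref{eq:V}) is again the defined set. Let $K=K_1\parallel L(G_2)$, where $K_1$ is $L(G_1)$ without the words of mode $\test$ or $\full$ that contain $g_1$ and whose play is not accepted. The mode $\free$ shows that $P_k(K_1)=L(G_k)$. Hence $P_{1+k}(K)=K_1$ and $N_2=L(G_2)$.

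    The language $N_1$ consists of the words that contain no $g_1$ or are cleared. This set is a controllable and normal sublanguage of $K_1$, and a word that ends with its first $g_1$ and is not cleared has the observation of a critical word outside $K_1$. The proof of Lemma~\ref{lem:V} now shows that $w\in V$ if and only if all words of $L(G_k)$ that contain $\Stop$ and have record $w$ lie in $P_k(N_1)$, and that otherwise some word $t\,\Stop\,u$ with record $w$ is missing. Therefore $N_k$ consists of the words of $L(G_k)$ that do not contain $\Stop$ or have their record in $V$. The event $\Stop$ thus occurs in $N_k$, but only after more than $\exp_3(n)$ events. A shortest path to a state enabling $\Stop$ repeats no state, which gives the bound.
  \qed\end{proof}

\subsection{An example}
  Let $\mathcal{A}$ be the two-state automaton of depth $4$ that accepts $(w,\mathbf b,\mathbf c,\mathbf d,\mathbf e)$ if and only if $\mathbf c=\mathbf b$. A word of mode $\free$ is cleared exactly if it reports $\mathbf c'=\mathbf b$. Such a report is possible along every play, so $V$ and $W$ contain all records, and $\overline{N_k}=L(G_k)$.

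  Now let $\mathcal{A}$ test $\mathbf c=\mathbf d$ instead. After one or more rounds, no word of mode $\free$ or $\test$ is cleared, since the first supervisor cannot exclude a different $\mathbf d$. Hence $V=W=\{\eps\}$ and $N_k=\Stop\,\{\End,\,u\,\End,\,uv\,\End,\,uv\}$. In both cases the local supervisors disable only $g_1$ and $g_2$. In the second case, the a posteriori supervisor also disables every letter of $A$.

\section{Conclusion}\label{sec:conclusion}
  We have shown that, with partial observation and general regular specifications, the a posteriori supervisor of~\cite{relaxed} has worst-case size $\exp_4(\Theta(n))$ and a 4EXPTIME-complete nonemptiness problem. For prefix-closed specifications, its worst-case size is $\exp_3(n^{\Theta(1)})$. In the general case, no method that finds a nonempty conditionally controllable and conditionally normal sublanguage whenever that of~\cite{relaxed} does can save one of the four exponentials, either in time or in the number of states.

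  A cheaper synthesis must therefore succeed less often, restrict the instances, or weaken the requirements on its result. Remark~\ref{rem:savings} shows that the observer and OCC properties are not a sufficient restriction. Remark~\ref{rem:scope} supports the last option, which was proposed in~\cite{distributed} for the sake of permissiveness: on our instances, a safe and nonblocking closed loop needs supervisors with a single state, whereas a solution of Problem~\ref{problem} for any nonempty sublanguage needs quadruply exponentially many.

\appendix
\section{Auxiliary results}
  Both results below are known. The first is the usual construction by state estimates, cf.~\cite{ChoMarcus,CL08}. We include a proof because we need the bound for languages that are not prefix-closed.

  \begin{lemma}\label{lem:supcn}
    Let $L$ be generated and $J\subseteq L$ be marked by generators with at most $h$ states and events. A generator for $\supCN(J,L)$ can be computed in time $2^{O(h^2)}$.
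  \end{lemma}
  \begin{proof}
    A product construction gives a generator $D$ with $O(h^2)$ states that generates $L$ and marks $J$. For $s\in L$, the {\em estimate\/} $X(s)$ is the set of states of $D$ reached by the words with observation $Q(s)$. The estimate $X(s\sigma)$ is determined by $X(s)$ and $\sigma$. So the pairs $(q,X)$, where $X$ is an estimate and $q\in X$, form a generator $D'$ with $2^{O(h^2)}$ states and the same languages as $D$.

    Call a family $\mathcal{X}$ of estimates {\em stable\/} if, from every pair $(q,X)$ with $X\in\mathcal{X}$, all uncontrollable transitions lead to estimates in $\mathcal{X}$, and a marked pair is reachable through estimates in $\mathcal{X}$. The largest stable family is found by repeatedly deleting estimates that violate these conditions, in time polynomial in the size of $D'$. Let $J'$ be marked by the restriction of $D'$ to this family. Then $\overline{J'}$ consists of the words of $L$ all of whose prefixes have their estimate in the family. Hence $J'$ is normal and controllable.

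    Conversely, let $J''\subseteq J$ be controllable and normal. By normality, every pair $(q,X(s))$ with $s\in\overline{J''}$ is reached by a word of $\overline{J''}$. So the family $\{X(s)\mid s\in\overline{J''}\}$ is stable, and $J''\subseteq J'$.
  \qed\end{proof}

  \begin{lemma}[see the appendix of~\cite{relaxed}]\label{lem:product}
    For $i=1,2$, let $J_i$ be controllable and normal with respect to a prefix-closed language $L_i$. If $J_1$ and $J_2$ are nonconflicting, in particular if they are prefix-closed, then $J_1\parallel J_2$ is controllable and normal with respect to $L_1\parallel L_2$.
    \qed
  \end{lemma}

\end{document}
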